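# Polynomial Prefactors to the Strong Converse Exponents of Smoothing, Privacy Amplification and Catalytic Decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yao found the exponential rate $E_{\rm sc}$ at which the optimal squared fidelity vanishes in smoothing of the max-relative entropy, quantum privacy amplification and quantum information decoupling. For $n$ copies of a finite-dimensional state, we determine this squared fidelity up to a constant factor. It is of order $n^{-\gamma}e^{-nE_{\rm sc}}$, where $\gamma$ is explicit and depends on commutation relations of a tilted state.

The result covers every rate with positive exponent for smoothing (under the usual support condition), for privacy amplification with the adversary's ideal state either optimized or fixed, and for catalytic decoupling with the reference state fixed. For catalytic decoupling with the reference state optimized, it covers the rates whose optimal Rényi order lies in $(\frac23,1)$. We also show that the optimal one-shot performances of privacy amplification and catalytic decoupling equal the corresponding smoothing quantities within a factor of $64$.

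## I. Introduction

The sandwiched Rényi divergence [1, 2],
$$D^*_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{Tr}\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha ,$$
with $\frac12<\alpha<1$, governs how fast several quantum tasks fail beyond their optimal rates. Li and Yao [3] proved this for three tasks. Their theorems give the optimal squared fidelity on $n$ copies as $e^{-nE_{\rm sc}+o(n)}$.

In this paper we identify the factor $e^{o(n)}$ as $n^{-\gamma}$, up to constants. Let $\alpha$ be the order that attains the exponent, and put $s=\frac{1-\alpha}\alpha$. The optimizers at this order define a tilted version of a purification of the source, together with a log-likelihood observable. Set $\kappa_Y=1$ if the value of this observable in the tilted state can be read from the system $Y$ alone, and $\kappa_Y=0$ otherwise. Write $C$ for the purifying system. When $E_{\rm sc}>0$ and $\frac12<\alpha<1$, our results are the following.

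- **Smoothing of the max-relative entropy** (Theorem 4). If $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, then $\gamma=\frac1{2\alpha}$ when $\rho$ and $\sigma$ commute, and $\gamma=\frac12$ when they do not.

- **Quantum privacy amplification** (Theorem 5). Under the criterion of [3], $\gamma=\frac12(1+s\kappa_C-s\kappa_E)$. If the ideal state of the adversary $E$ is fixed to the true marginal, then $\gamma=\frac12(1+s\kappa_C+(1-s)\kappa_E)$.

- **Catalytic decoupling** (Theorem 6). Under the criterion of [3], and provided that $\alpha>\frac23$, we have $\gamma=\frac12(1+s\kappa_C-s\kappa_R-s\kappa_A)$. If the ideal state of the reference $R$ is fixed, this restriction on $\alpha$ is not needed, and $\gamma=\frac12(1+s\kappa_C+(1-s)\kappa_R-s\kappa_A)$.

At the remaining rates with $E_{\rm sc}>0$, where the exponent is reached only as $\alpha\to\frac12$, we prove $\gamma=0$. This last statement does not include decoupling with an optimized reference state.

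The pinching and blocking arguments of [3] lose factors that grow with $n$, so a different proof is needed. We first reduce the two coding tasks to smoothing at the cost of a universal constant. We then solve all the smoothing problems together. The main step is to restrict the tilted state to a bounded window of the log-likelihood. On a system that cannot read the log-likelihood, this changes the marginal by only a bounded amount in sandwiched Rényi divergence. On a system that can, it confines the marginal to an event of probability of order $n^{-1/2}$. This difference produces the coefficients $\kappa_Y$.

*Prior works.* The fixed-marginal criteria were left open in [3]. Berta and Yao [7] studied classical and pure states. The general exponents were found by Rubboli and Tomamichel [4] for privacy amplification, and by Li and Li [5] and Yao [6] for decoupling; see also [8] and the concurrent works reported in [5]. Burri [9] removed the regularization from the Rényi mutual information of [3] for $\alpha\ge\frac23$. These results determine exponents and leave the prefactor open.

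Classical prefactors go back to [10, 11], whose method of tilting followed by a local estimate we follow. Refinements for quantum hypothesis testing appear in [12, 13]. The standard one-shot bounds for our tasks [19–21] have an additive slack in the error, which is too costly here. Sharp comparisons for random protocols under the trace distance are given in [14, 15]. We borrow a truncation idea from Haagerup and Musat [16], a filter from Datta and Renner [17], and the convex-split protocol from [18, 19]. Fixed-point descriptions of Rényi optimizers, like the one in Proposition 2, are known from works such as [9, 22].

## II. Preliminaries

### A. Basic notation

All systems are finite-dimensional and logarithms are natural. The maximally mixed state of $Y$ is $\pi_Y$. For positive semidefinite operators, $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$. If $v$ is a vector of a composite system, $v_Y$ is the reduced operator of $|v\rangle\langle v|$ on $Y$. Identity factors are usually omitted.

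We write $x\lesssim y$ if $x\le cy$ for all large $n$. The constant $c$ may depend on the states, the rate and fixed auxiliary parameters, but not on $n$. We write $x\asymp y$ if $x\lesssim y$ and $y\lesssim x$.

### B. Rényi quantities and the tilted state

Throughout, $s=\frac{1-\alpha}\alpha$. With minima over states, let
$$H^*_\alpha(X|E)_\rho=-\min_{\sigma_E}D^*_\alpha(\rho\|\mathbb 1_X\otimes\sigma_E),\qquad I^*_\alpha(R:A)_\rho=\min_{\sigma_R,\sigma_A}D^*_\alpha(\rho\|\sigma_R\otimes\sigma_A).$$
The next definition lets us treat all tasks together.

**Definition 1.** A *model* consists of a state $\rho_{SB}$, where $B=B_0B_1\cdots B_k$ with $k\in\{0,1,2\}$, and an operator $\sigma_0>0$ on $B_0$. Let $\Sigma$ be the set of operators $\sigma_0\otimes\sigma_1\otimes\cdots\otimes\sigma_k$ in which $\sigma_1,\dots,\sigma_k$ are states. The $n$-copy model uses $\rho^{\otimes n}$ and $\sigma_0^{\otimes n}$, with arbitrary states $\sigma_j$ on $B_j^n$ for $j\geq1$.

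Systems that are not specified are one-dimensional. Let $|\rho\rangle_{SBC}$ purify $\rho$, and put $\mathcal Y=\{S,C,B_1,\dots,B_k\}$. We restrict each $Y\in\mathcal Y$ to the support of $\rho_Y$, which changes none of our quantities. Define $a=\rho_S^{1/2}|\rho\rangle$ and
$$\psi(s)=\log\max_{\sigma\in\Sigma}\ \inf_{\eta,\omega}\ \langle a|\eta_S^{s-1}\otimes\sigma_B^s\otimes\omega_C^{-s}|a\rangle,\tag{1}$$
where $\eta$ and $\omega$ are positive definite states. Hölder's inequality and its equality case give
$$\inf_\omega\operatorname{Tr}T\omega^{-s}=\big(\operatorname{Tr}T^{1/(1+s)}\big)^{1+s}\qquad(T\ge0).\tag{2}$$
Hence $\psi(s)=-s\min_{\sigma\in\Sigma}D^*_\alpha(\rho\|\sigma)$ when $S$ is trivial. For nontrivial $S$, Eq. (1) gives the club-sandwiched quantities of [4–6].

Put $s_k=1$ for $k\le1$, and $s_2=\frac12$.

**Proposition 2.** *For $0<s<s_k$, the optimizers $\sigma,\eta,\omega$ in (1) exist, are unique and are positive definite. The unit vector*
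$$\xi=e^{-\psi(s)/2}\,\eta^{(s-1)/2}\sigma^{s/2}\omega^{-s/2}a\tag{3}$$
*satisfies $\xi_S=\eta$, $\xi_C=\omega$, and $\xi_{B_j}=\sigma_j$ for $j\ge1$. Moreover $\psi$ is differentiable, and $\psi'(s)=-\langle\xi|L|\xi\rangle$, where*
$$L=\log\xi_C-\log\xi_S-\log\sigma .$$

The proof is in Section V A. We call $\xi$ the *tilted state*.

**Definition 3.** A system $Y\in\mathcal Y$ *reads* $L$ if $L\xi=M\xi$ for some Hermitian operator $M$ on $Y$. We set $\kappa_Y=1$ in this case, and $\kappa_Y=0$ otherwise.

By Lemma 11, $\kappa_Y=1$ exactly when the part of $L$ acting outside $Y$ commutes with the marginal of $\xi$ outside $Y$.

### C. Sums of independent variables

Let $K_n$ be a sum of $n$ i.i.d. finitely valued variables with mean zero and positive variance. By the Berry–Esseen theorem, the probability of any interval differs from its Gaussian approximation by $O(n^{-1/2})$. Applying this to unit intervals gives, uniformly in $b\in\mathbb R$ and $g\ge0$,
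$$\mathbb E\,g(K_n-b)\lesssim n^{-1/2}\sum_{l\in\mathbb Z}\sup_{[l,l+1]}g.\tag{4}$$
Applying it to an interval of sufficiently large fixed length gives, for each continuous $g>0$ and uniformly in $|b|\le2\sqrt n$,
$$\mathbb E\,g(K_n-b)\gtrsim n^{-1/2}.\tag{5}$$

## III. Problems and Main Results

### A. Smoothing of the max-relative entropy

For a state $\rho$ and $\sigma\ge0$, the smoothing quantity of [3] is
$$\epsilon(\rho\|\sigma,x)=\min\Big\{\sqrt{1-F^2(\rho,\tilde\rho)}\ :\ 0\le\tilde\rho\le e^x\sigma,\ \operatorname{Tr}\tilde\rho\le1\Big\}.$$

**Theorem 4.** *Let $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$ and $r<D(\rho\|\sigma)$, where $D$ is the relative entropy. Put*
$$E_{\rm sc}=\sup_{\frac12<\alpha<1}\frac{1-\alpha}\alpha\{D^*_\alpha(\rho\|\sigma)-r\}.$$
*Then $1-\epsilon(\rho^{\otimes n}\|\sigma^{\otimes n},nr)\asymp n^{-\gamma}e^{-nE_{\rm sc}}$, where*
$$\gamma=\begin{cases}\frac1{2\alpha}&\text{if the supremum is attained at }\alpha\text{ and }\rho\sigma=\sigma\rho,\\ \frac12&\text{if it is attained and }\rho\sigma\ne\sigma\rho,\\ 0&\text{if it is not attained.}\end{cases}$$

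### B. Quantum privacy amplification

Let $\rho_{XE}=\sum_x|x\rangle\langle x|\otimes\rho_x$. A function $f$ with values in $\{1,\dots,N\}$ produces the state $\rho^f_{ZE}=\sum_x|f(x)\rangle\langle f(x)|\otimes\rho_x$. The optimal performances under the two criteria are
$$\mathfrak P^{\rm pa}_{\rm opt}(\rho,N)=\max_{f,\,\omega_E}F^2(\rho^f_{ZE},\pi_Z\otimes\omega_E),\qquad \mathfrak P^{\rm pa}_{\rm fix}(\rho,N)=\max_fF^2(\rho^f_{ZE},\pi_Z\otimes\rho_E).$$
The first is the criterion of [3], and the second is that of [4]. Both associated models have $B_0=X$ and $\sigma_0=\mathbb 1_X$. For "opt" we take $k=1$ and $B_1=E$. For "fix" we take $k=0$ and $S=E$.

**Theorem 5.** *Take either criterion with its model. Let $r\ge0$, and suppose that $E_{\rm sc}=\sup_{0<s<1}\{sr-\psi(s)\}$ is positive. Then*
$$\mathfrak P^{\rm pa}(\rho^{\otimes n},\lceil e^{nr}\rceil)\asymp n^{-\gamma}e^{-nE_{\rm sc}}.$$
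*If the supremum is attained at $s$, then*
$$\gamma_{\rm opt}=\frac{1+s\kappa_C-s\kappa_E}2,\qquad\gamma_{\rm fix}=\frac{1+s\kappa_C+(1-s)\kappa_E}2 .$$
*If it is not attained, then $\gamma=0$.*

For "opt" we have $\psi(s)=sH^*_\alpha(X|E)_\rho$, so $E_{\rm sc}$ is the exponent of [3].

Here are two examples for the case of an attained supremum. In both we use that the optimizers, being unique, inherit the symmetries of $\rho$.

(i) Let $E$ be classical. Then $L$ takes the values $\log\xi(x|e)$, with $\xi(x|e)\propto\rho(x|e)^\alpha$. If some $\rho(\cdot|e)$ is not uniform on its support, then $\kappa_C=1$ and $\kappa_E=0$. Thus $\gamma_{\rm opt}=\frac{1+s}2$.

(ii) Let $X$ be a uniform bit encoded in two distinct nonorthogonal pure states. Then $\xi_C=\pi_C$, so $\kappa_E=1$. If $\kappa_C$ were $1$, then $\xi_E$ would commute with two distinct pure states of which it is the equal mixture. This would make $L$ constant, which Section V B excludes. Thus $\gamma_{\rm opt}=\frac{1-s}2$.

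### C. Quantum information decoupling

As in [3], a catalytic scheme for $\rho_{RA}$ appends a state on a system $A'$, applies a unitary $AA'\to\bar A\tilde A$, and discards $\tilde A$. Call the result $\rho'_{R\bar A}$. With suprema over all schemes having $|\tilde A|\le m$ and over the states $\omega$, define
$$\mathfrak P^{\rm dec}_{\rm opt}(\rho,m)=\sup F^2(\rho'_{R\bar A},\omega_R\otimes\omega_{\bar A}),\qquad\mathfrak P^{\rm dec}_{\rm fix}(\rho,m)=\sup F^2(\rho'_{R\bar A},\rho_R\otimes\omega_{\bar A}).$$
The model for "opt" has $k=2$, $B_1=R$ and $B_2=A$, so that $\psi(s)=-sI^*_\alpha(R:A)_\rho$. The model for "fix" has $k=1$, $S=R$ and $B_1=A$.

**Theorem 6.** *Let $r\ge0$.*

*(i) Suppose that $E_{\rm sc}=\sup_{\frac23<\alpha<1}\frac{1-\alpha}\alpha\{I^*_\alpha(R:A)_\rho-2r\}$ is positive and attained at $\alpha$. Then*
$$\mathfrak P^{\rm dec}_{\rm opt}(\rho^{\otimes n},\lfloor e^{nr}\rfloor)\asymp n^{-\frac12(1+s\kappa_C-s\kappa_R-s\kappa_A)}e^{-nE_{\rm sc}}.$$

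*(ii) In the model for "fix", suppose that $E_{\rm sc}=\sup_{0<s<1}\{-\psi(s)-2sr\}$ is positive. Then*
$$\mathfrak P^{\rm dec}_{\rm fix}(\rho^{\otimes n},\lfloor e^{nr}\rfloor)\asymp n^{-\gamma}e^{-nE_{\rm sc}}.$$
*Here $\gamma=\frac12(1+s\kappa_C+(1-s)\kappa_R-s\kappa_A)$ if the supremum is attained at $s$, and $\gamma=0$ otherwise.*

The hypothesis of (i) holds, for instance, when $I^*_{2/3}(R:A)_\rho\le2r<I(R:A)_\rho$. For a pure state, $C$ is trivial and both $R$ and $A$ read $L$. When the suprema are attained, the two powers are then $\frac12-s$ and $1-s$.

### D. Reduction to a common smoothing problem

For a model and $\lambda>0$, define
$$G(\rho,\lambda)=\max\big\{F^2(\rho,\tilde\rho)\ :\ 0\le\tilde\rho_{SB}\le\lambda\,\rho_S\otimes\sigma,\ \ \tilde\rho_S\le\rho_S,\ \ \sigma\in\Sigma\big\}.\tag{6}$$
This is a partially smoothed quantity of the kind introduced in [20]. For trivial $S$, the marginal constraint reads $\operatorname{Tr}\tilde\rho\le1$.

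**Theorem 7.** *For either criterion with its model, and for all positive integers $N$ and $m$,*
$$\tfrac1{64}G(\rho,1/N)\le\mathfrak P^{\rm pa}(\rho,N)\le G(\rho,1/N),$$
$$\tfrac1{64}G(\rho,m^2)\le\mathfrak P^{\rm dec}(\rho,m)\le G(\rho,m^2).$$

**Theorem 8.** *Fix a model and $r\in\mathbb R$. Suppose that $E_{\rm sc}=\sup_{0<s<s_k}\{-\psi(s)-sr\}$ is positive.*

*(i) If the supremum is attained at $s$, then, uniformly in $|t|\le\sqrt n$,*
$$G(\rho^{\otimes n},e^{nr+t})\asymp n^{-\gamma}e^{-nE_{\rm sc}+st},\qquad\gamma=\frac12\Big(1+(1-s)\kappa_S+s\kappa_C-s\sum_{j=1}^k\kappa_{B_j}\Big).$$

*(ii) If $k\le1$ and the supremum is not attained, then $G(\rho^{\otimes n},e^{nr})\asymp e^{-nE_{\rm sc}}$.*

The dependence on $t$ in (i) shows that the maximizing $s$ is unique.

**Proof of Theorems 4–6.** Rescaling $\tilde\rho$ shows that $G(\rho,\lambda)\le G(\rho,c\lambda)\le cG(\rho,\lambda)$ for $c\ge1$. Rounding $e^{nr}$ therefore affects only constants. Theorems 5 and 6 follow from Theorems 7 and 8, with $r$ replaced by $-r$ and by $2r$, respectively.

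For Theorem 4, take $k=0$, $B_0=\operatorname{supp}\sigma$ and $\sigma_0=\sigma$. The exponent is positive because $D^*_\alpha\to D$ as $\alpha\to1$. We have $G=1-\epsilon^2$, so $G/2\le1-\epsilon\le G$. By (2) and (3), $\xi_B\propto(\sigma^{s/2}\rho\sigma^{s/2})^\alpha$. This commutes with $\log\sigma$ exactly when $\rho$ commutes with $\sigma$, and Lemma 11 then gives $\kappa_C$. ∎

## IV. Proof of the One-Shot Bounds

### A. A fidelity inequality

**Lemma 9.** *Let $\omega_R\ge0$, and let $\omega_j$ be states on finitely many systems $A_j$. Let $\rho_j,\tau_j\ge0$ act on $RA_j$, with $\tau_j\le\omega_R\otimes\omega_j$ and $\sum_j\operatorname{Tr}_{A_j}\tau_j\le\omega_R$. Put $\Omega=\omega_R\otimes\bigotimes_j\omega_j$. Then*
$$\sum_jF(\rho_j,\tau_j)\le\sqrt{32}\;F\Big(\sum_j\rho_j\otimes\bigotimes_{i\ne j}\omega_i,\ \Omega\Big).\tag{7}$$

**Proof.** Each map $\operatorname{Tr}_{A_i}[\omega_i\,\cdot\,]$ is unital and completely positive. Let $\mathcal E$ be the composition of all of them, and $\mathcal E_j$ the composition of those with $i\ne j$. Let $\mathcal K$ be the compact set of tuples $(Y_j)$, with $Y_j$ acting on $RA_j$, such that
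$$\|Y_j\|\le1,\qquad\sum_j\mathcal E(Y_jY_j^\dagger)\le\mathbb 1_R.$$
Define
$$\ell(Y)=\operatorname{Re}\sum_j\operatorname{Tr}\big[Y_j^\dagger(\omega_R\otimes\omega_j)^{1/2}\rho_j^{1/2}\big].$$
With inverses on supports and unitaries $U_j$, the operators $(\omega_R\otimes\omega_j)^{-1/2}\tau_j^{1/2}U_j$ form a tuple in $\mathcal K$. For suitable $U_j$, its value under $\ell$ is the left side of (7). It therefore suffices to bound $\ell(Y)$ for a maximizer $Y\in\mathcal K$.

Put $T_j=Y_jY_j^\dagger$ and $T=\sum_jT_j$. Then
$$\mathcal E_j(T)=T_j+\sum_{i\ne j}\mathcal E(T_i)\le2.$$
Since $\mathcal E(T_iT_j)=\mathcal E(T_i)\mathcal E(T_j)$ for $i\ne j$, we also have
$$\mathcal E(T^2)=\sum_j\mathcal E(T_j^2)+\mathcal E(T)^2-\sum_j\mathcal E(T_j)^2\le2.$$

Let $\Pi$ be the spectral projection of $T$ for $(8,\infty)$, and set $Y_j'=\mathcal E_j(\Pi)Y_j=\mathcal E_j(\Pi Y_j)$. From $\Pi\le T/8$ we get $\|Y'_j\|\le\frac14$. The Kadison–Schwarz inequality gives
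$$\sum_j\mathcal E(Y_j'Y_j'^\dagger)\le\mathcal E(\Pi T\Pi)\le\tfrac18\mathcal E(T^2)\le\tfrac14 .$$
So $2Y'\in\mathcal K$, and hence $\ell(Y')\le\frac12\ell(Y)$. With $X_j=\rho_j^{1/2}\otimes\bigotimes_{i\ne j}\omega_i^{1/2}$, this yields
$$\tfrac12\ell(Y)\le\ell(Y-Y')=\operatorname{Re}\sum_j\operatorname{Tr}\big[Y_j^\dagger(\mathbb 1-\Pi)\,\Omega^{1/2}X_j\big].$$
The block row $((\mathbb 1-\Pi)Y_j)_j$ has operator norm at most $\sqrt8$. The block row $(\Omega^{1/2}X_j)_j$ has trace norm equal to the fidelity on the right side of (7). Hölder's inequality completes the proof. ∎

### B. Proof of the achievability part

*Privacy amplification.* Let $\tilde\rho$ attain $G(\rho,1/N)$. After dephasing $X$, we may assume that $\tilde\rho=\sum_x|x\rangle\langle x|\otimes\tilde\rho_x$. Put $\omega=\rho_E$ for "fix", and $\omega=\sigma_E+\tilde\rho_E$ for "opt", where $\sigma_E$ is the optimizer in (6). In both cases
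$$\tilde\rho_x\le\omega/N,\qquad\sum_x\tilde\rho_x\le\omega,\qquad\operatorname{Tr}\omega\le2 .$$

Choose $f$ uniformly at random. For each $z$, the indicators $\delta_x$ of the events $f(x)=z$ are independent bits of mean $1/N$. Apply Lemma 9 with these bits as the systems $A_j$, and with the operators $\rho_x\otimes|1\rangle\langle1|/N$ and $\tilde\rho_x\otimes|1\rangle\langle1|$ as $\rho_j$ and $\tau_j$. We obtain
$$\mathbb E\,F(\rho^f_{ZE},\pi_Z\otimes\omega)=\sqrt N\;\mathbb E\,F\Big(\sum_x\delta_x\rho_x,\omega\Big)\ge\frac{F(\rho,\tilde\rho)}{\sqrt{32}}.$$
Some $f$ does at least as well as the average. Normalizing $\omega$ costs at most a factor of $2$ in $F^2$.

*Decoupling.* Let $\tilde\rho$ and $\sigma$ attain $G(\rho,m^2)$. Put $\omega_R=\rho_R$ for "fix", and $\omega_R=\sigma_R+\tilde\rho_R$ for "opt". Then $\tilde\rho\le m^2\omega_R\otimes\sigma_A$ and $\tilde\rho_R\le\omega_R$.

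We use the protocol of [18, 19]. Write $A_1=A$. The catalyst consists of $A_2,\dots,A_{m^2}$, each in the state $\sigma_A$, and two maximally mixed $m$-dimensional systems $J_1,J_2$. Controlled on the $j$th vector of a maximally entangled basis of $J_1J_2$, swap $A_1$ with $A_j$. Then discard $J_2$. What remains is
$$\pi_{J_1}\otimes\frac1{m^2}\sum_j\rho_{RA_j}\otimes\bigotimes_{i\ne j}\sigma_{A_i}.$$
Apply Lemma 9 with $\rho_j=\rho_{RA_j}/m^2$ and $\tau_j=\tilde\rho_{RA_j}/m^2$, and normalize $\omega_R$. This gives the lower bound. ∎

### C. Proof of the optimality part

These arguments are standard [19–21]. In both, the ideal marginal is the true one under the criterion "fix".

*Privacy amplification.* Fix $f$ and $\omega_E$, and append $Z=f(X)$ to $\rho_{XE}$. By Uhlmann's theorem, $\pi_Z\otimes\omega_E$ has an extension $\tau_{XZE}$ with
$$F(\rho_{XZE},\tau)=F(\rho^f_{ZE},\pi_Z\otimes\omega_E).$$
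Its diagonal blocks satisfy $\sum_x\tau_{x,z}=\omega_E/N$. Hence $\tilde\rho=\sum_x|x\rangle\langle x|\otimes\tau_{x,f(x)}$ obeys $\tilde\rho\le\mathbb 1\otimes\omega_E/N$ and $\tilde\rho_E\le\omega_E$. So it is feasible in (6). Dephasing $XZ$ shows that $F(\rho,\tilde\rho)\ge F(\rho_{XZE},\tau)$.

*Decoupling.* Fix a scheme. Extend $\omega_R\otimes\omega_{\bar A}$ to a state $\tau_{R\bar A\tilde A}$ whose fidelity with the state before discarding is $F(\rho'_{R\bar A},\omega_R\otimes\omega_{\bar A})$. Every extension satisfies $\tau\le m^2\omega_R\otimes\omega_{\bar A}\otimes\pi_{\tilde A}$. Undo the unitary and trace out $A'$. This gives $\tilde\rho_{RA}\le m^2\omega_R\otimes\sigma_A$ for some state $\sigma_A$, with $\tilde\rho_R=\omega_R$, and it does not decrease the fidelity. Theorem 7 follows. ∎

## V. Proof of the Prefactor for Smoothing

This section proves Proposition 2 and Theorem 8.

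### A. The tilted state

**Proof of Proposition 2.** We use two facts from [23]: the map $(X,Y)\mapsto X^{1/2}\otimes Y^{1/2}$ is jointly concave, and $(X,Y)\mapsto X^{-1}\otimes Y^{-1}$ is jointly convex.

For $T\ge0$ on $B$, let
$$W_s(T)=\inf_{\eta,\omega}\langle a|\eta^{s-1}\otimes T\otimes\omega^{-s}|a\rangle.$$
This function is monotone, homogeneous and superadditive in $T$, and $W_s(T)\ge\langle a|T|a\rangle$. The function $(s,\sigma)\mapsto W_s(\sigma^s)$ is upper semicontinuous, so a maximizer $\sigma$ exists. Note that $a_Y>0$ for all $Y\in\mathcal Y$.

Suppose that some $\sigma_j$ is singular, and let $\Pi$ project onto $\ker\sigma$. Then $\langle a|\Pi|a\rangle>0$. Replace every $\sigma_j$, $j\geq1$, by $(1-\delta)\sigma_j+\delta\pi$. The $s$th power of the new operator is at least $(1-\delta)^{ks}\sigma^s+c\,\delta^{ks}\Pi$ for some $c>0$. Since $ks<1$, this increases $W_s$ for small $\delta$. Hence $\sigma>0$.

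For $k\ge1$, the objective is concave in the variables $\sigma_j^{ks}$. These lie on unit spheres of the strictly convex Schatten norm of order $1/(ks)$. The midpoint of two different maximizers could be scaled up to give a larger value, so $\sigma$ is unique.

For $\sigma>0$, the objective in (1) diverges as $\eta$ or $\omega$ becomes singular, locally uniformly in $(s,\sigma)$. So the infimum is attained. The objective is convex in $(\eta^{1-s},\omega^s)$, and the same midpoint argument shows that the minimizer is unique.

By Danskin's theorem, $W_s(\sigma^s)$ is continuously differentiable in $(s,\sigma)$ for $\sigma>0$, with derivatives computed at fixed $\eta,\omega$. The maximizer $\sigma$ is continuous in $s$, by uniqueness and upper semicontinuity. A second application of Danskin's theorem gives $\psi'(s)=-\langle\xi|L|\xi\rangle$.

Finally, each optimized state $\nu$ enters the objective as $\operatorname{Tr}T\nu^p$ with $p\neq0$, and is a stationary point. Lagrange's condition in the variable $\nu^p$ gives $T\propto\nu^{1-p}$. The corresponding marginal of $\xi$ is proportional to $\nu^{p/2}T\nu^{p/2}$, and so it equals $\nu$. ∎

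### B. Variational expression and a local estimate

We claim that
$$G(\rho,\lambda)=\max\big\{|\langle y|a\rangle|^2\ :\ y_S\le\mathbb 1,\ \ y_{SB}\le\lambda\,\mathbb 1_S\otimes\sigma,\ \ \sigma\in\Sigma\big\},\tag{8}$$
where $y$ ranges over vectors of $SBC$. Given $\tilde\rho$, take an Uhlmann purification, enlarging $C$ if necessary, and project it back onto $C$. The projection preserves the overlap with $|\rho\rangle$ and can only decrease the marginal on $SB$. Applying $\rho_S^{-1/2}$ gives $y$. Conversely, given $y$, take $\tilde\rho=(\rho_S^{1/2}y)_{SB}$.

For $\sigma>0$, the second constraint in (8) says that $(\lambda\sigma)^{-1/2}y$ has all Schmidt coefficients at most $1$ across $SB:C$. Equivalently,
$$\big((\lambda\sigma)^{-1/2}y\big)_C\le\mathbb 1.\tag{9}$$

Until Section V E, we assume the hypothesis of Theorem 8(i). All estimates are uniform in $|t|\le\sqrt n$. Since $\psi'(s)=-r$, the observable $K=L-r$ has mean zero in $\xi$. Eq. (3) becomes
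$$a=e^{-E_{\rm sc}/2}\,\xi_S^{1/2}e^{sK/2}\xi.\tag{10}$$
If $K\xi=0$, then taking marginals gives $\rho_S^2=e^{-E_{\rm sc}}\xi_S^2$, which forces $E_{\rm sc}=0$. So $K$ has positive variance. Let $K_n$ be its sum over $n$ copies. Then (4) and (5) apply to $K_n$ in the state $\xi^{\otimes n}$.

Set
$$\lambda=e^{nr+t},\qquad\kappa=\kappa_C-\kappa_S-\sum_{j=1}^k\kappa_{B_j},\qquad b=t-\tfrac\kappa2\log n,\qquad\Lambda=K_n-b.$$
Write $U=n^{-\gamma}e^{-nE_{\rm sc}+st}$ for the claimed order of $G$, and note that $2\gamma=1+\kappa_S+s\kappa$. Let
$$w(x)=\frac1{1+x^2},\qquad z=\langle\xi^{\otimes n}|w(\Lambda)|\xi^{\otimes n}\rangle\asymp n^{-1/2}.$$

Suppose that $\kappa_Y=1$. Then $K\xi=M\xi$ for a Hermitian $M$ on $Y$. By Lemma 11, $M$ commutes with $\xi_Y$, and hence with $K$. Its $n$-copy sum $M_n$ therefore satisfies $g(M_n)\xi^{\otimes n}=g(K_n)\xi^{\otimes n}$ for every function $g$. Define positive definite states
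$$\zeta_Y=\begin{cases}\xi_Y^{\otimes n},&\kappa_Y=0,\\ z^{-1}w(M_n-b)\,\xi_Y^{\otimes n},&\kappa_Y=1,\end{cases}$$
and put
$$\hat\sigma=\sigma_0^{\otimes n}\otimes\zeta_{B_1}\otimes\cdots\otimes\zeta_{B_k},\qquad P=\zeta_S,\qquad Q=(\lambda\hat\sigma)^{-1}\otimes\zeta_C .$$
The operators $P$, $Q$ and $\Lambda$ commute. On vectors of the form $g(\Lambda)\xi^{\otimes n}$,
$$P^{-1}Q\quad\text{acts as}\quad e^\Lambda\Big(\frac{w(\Lambda)}{z\sqrt n}\Big)^{\kappa}.\tag{11}$$
Together with (10), this gives, for $0\le\theta\le1$,
$$P^{-\frac{1-\theta}2}Q^{-\frac\theta2}a^{\otimes n}=\sqrt U\,n^{1/4}\,e^{(s-\theta)\Lambda/2}\Big(\frac{z\sqrt n}{w(\Lambda)}\Big)^{(\kappa_S+\theta\kappa)/2}\xi^{\otimes n}.\tag{12}$$

Call a vector *localized* if it has the form $u=c_nn^{1/4}f(\Lambda)\xi^{\otimes n}$, where $f$ is a fixed Schwartz function and $|c_n|\lesssim1$. For a state $\zeta>0$ and $0<\theta<1$, define the norm
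$$N_\theta(X|\zeta)=\|\zeta^{-\theta/2}X\zeta^{-\theta/2}\|_{1/(1-\theta)}.$$

**Lemma 10.** *If $u$ is localized, then $\|u\|\lesssim1$, and $N_\theta(u_Y|\zeta_Y)\lesssim1$ for every $Y\in\mathcal Y$ and every fixed $\theta\in(0,1)$.*

**Proof.** We may take $c_n=1$. The bound on $\|u\|$ follows from (4). Put $p=1/(1-\theta)$.

If $\kappa_Y=1$, then $u_Y=\sqrt n\,|f|^2(M_n-b)\,\xi_Y^{\otimes n}$. By (4),
$$N_\theta(u_Y|\zeta_Y)^p=n^{p/2}z^{p-1}\,\mathbb E\big[|f(\Lambda)|^{2p}w(\Lambda)^{1-p}\big]\lesssim1 .$$

Now let $\kappa_Y=0$. For real $v,v'$, define
$$Z(v,v')=\operatorname{Tr}_{Y^c}\,e^{ivK}|\xi\rangle\langle\xi|e^{-iv'K},\qquad d(v)=\min_V\|e^{ivK}\xi-V\xi\|,$$
where $Y^c$ denotes all other systems and $V$ ranges over unitaries on $Y$. The unitary $e^{ivK}$ is a product of local unitaries, and its factor on $Y$ commutes with $\xi_Y$. This has three consequences.

First, $d(v-v')=\min_V\|e^{ivK}\xi-Ve^{iv'K}\xi\|$, so
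$$d(v-v')\le d(v)+d(v').\tag{13}$$
Second, $\|Z(v,v')\|_1=1-\frac12d(v-v')^2$. Third, both $e^{ivK}\xi$ and $e^{iv'K}\xi$ purify $\xi_Y$, so $\xi_Y^{-1/2}Z(v,v')\xi_Y^{-1/2}$ is a contraction.

For a bounded analytic matrix function $H$ on the strip $0\le\operatorname{Re}\beta\le1$, Schatten interpolation [24] states that
$$\|H(\theta)\|_p\le\sup_{x\in\mathbb R}\|H(ix)\|_1^{1-\theta}\,\sup_{x\in\mathbb R}\|H(1+ix)\|_\infty^\theta.$$
Taking $H(\beta)=\xi_Y^{-\beta/2}Z(v,v')\xi_Y^{-\beta/2}$, we get
$$N_\theta(Z(v,v')|\xi_Y)\le e^{-(1-\theta)d(v-v')^2/2}.\tag{14}$$

Next, there are $c,\delta>0$ such that $d(v)\ge c|v|$ for $|v|\le\delta$. Otherwise there would be $v_l\to0$ and unitaries $V_l$ with $(V_l-\mathbb 1)\xi/(iv_l)\to K\xi$. Since $\xi_Y>0$, the operators $(V_l-\mathbb 1)/(iv_l)$ would converge. Their limit would be Hermitian, by unitarity. Then $Y$ would read $L$, contrary to assumption.

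Let $I$ be any closed interval of length $\delta$, and let $v_0$ minimize $d$ on $I$. By (13), $2d(v)\ge d(v-v_0)\ge c|v-v_0|$ on $I$. Therefore, uniformly in $I$,
$$\int_Ie^{-n(1-\theta)d(v)^2/2}\,dv\lesssim n^{-1/2}.\tag{15}$$

Finally, write $f(x)=\int\hat f(v)e^{ivx}\,dv$. Then
$$u_Y=\sqrt n\iint\hat f(v)\overline{\hat f(v')}\,e^{-i(v-v')b}\,Z(v,v')^{\otimes n}\,dv\,dv' .$$
The norm $N_\theta$ is multiplicative under tensor products, and $\int|\hat f(v+v')\hat f(v')|\,dv'\lesssim w(v)$. So (14) and (15) give
$$N_\theta(u_Y|\zeta_Y)\lesssim\sqrt n\int w(v)\,e^{-n(1-\theta)d(v)^2/2}\,dv\lesssim1.\qquad∎$$

### C. Proof of the achievability part

Put
$$u^{(0)}=n^{1/4}e^{-\Lambda^2}\xi^{\otimes n},\qquad y=P^{-1/2}u^{(0)},\qquad u^{(1)}=Q^{1/2}y.$$
Both $u^{(0)}$ and $u^{(1)}$ are localized, the latter by (11). By (12) with $\theta=0$ and by (5),
$$\langle y|a^{\otimes n}\rangle\gtrsim\sqrt U.\tag{16}$$
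We modify $y$ so that it satisfies the constraints in (8) and keeps most of this overlap.

Let $\mu$ be a large constant. Apply Lemma 12 to $(u^{(0)},\zeta_S)$ and to $(u^{(1)},\zeta_C)$, obtaining contractions $\Gamma_S$ and $\Gamma_C$. Lemma 10 with $\theta=\frac12$ gives
$$\|(\mathbb 1-\Gamma_S)u^{(0)}\|+\|(\mathbb 1-\Gamma_C)u^{(1)}\|\lesssim\mu^{-1/2},\tag{17}$$
with a constant independent of $\mu$. Set $y'=\Gamma_S^\dagger\Gamma_C^\dagger y$. The intertwining relation in Lemma 12 gives
$$y'=\Gamma_C^\dagger\,\zeta_S^{-1/2}\Gamma_Su^{(0)},\qquad(\lambda\hat\sigma)^{-1/2}y'=\Gamma_S^\dagger\,\zeta_C^{-1/2}\Gamma_Cu^{(1)} .$$
A contraction on a system that is traced out can only decrease a marginal. Hence the first vector has marginal at most $\mu$ on $S$, and the second has marginal at most $\mu$ on $C$. By (9), $y'/\sqrt\mu$ is feasible in (8).

It remains to bound the overlap of $y-y'$ with $a^{\otimes n}$. Split $a^{\otimes n}$ according to whether $\Lambda\le h$ or $\Lambda>h$. Use (12) with $\theta=0$ on the first part and with $\theta=1$ on the second. By (4), every vector $e$ satisfies
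$$|\langle e|a^{\otimes n}\rangle|\le\sqrt U\,\big(\beta_0(h)\|P^{1/2}e\|+\beta_1(h)\|Q^{1/2}e\|\big),\tag{18}$$
where $\beta_0$ and $\beta_1$ are finite and independent of $n$ and $t$. Because $0<s<1$, they can be chosen so that $\beta_0(-h)\to0$ and $\beta_1(h)\to0$ as $h\to\infty$.

Write $y-y'=e_1+e_2$, with $e_1=(\mathbb 1-\Gamma_C^\dagger)y$ and $e_2=\Gamma_C^\dagger(\mathbb 1-\Gamma_S^\dagger)y$. Then
$$\|P^{1/2}e_1\|\le2\|u^{(0)}\|,\qquad\|Q^{1/2}e_1\|=\|(\mathbb 1-\Gamma_C)u^{(1)}\|,$$
$$\|P^{1/2}e_2\|\le\|(\mathbb 1-\Gamma_S)u^{(0)}\|,\qquad\|Q^{1/2}e_2\|=\|\Gamma_C(\mathbb 1-\Gamma_S^\dagger)u^{(1)}\|\le2\|u^{(1)}\|.$$
Apply (18) to $e_1$ at $-h$ and to $e_2$ at $h$. With (17), this gives
$$|\langle y-y'|a^{\otimes n}\rangle|\lesssim\sqrt U\,\Big(\beta_0(-h)+\beta_1(h)+\frac{\beta_1(-h)+\beta_0(h)}{\sqrt\mu}\Big),$$
where the implied constant is independent of $h$ and $\mu$. Choose first $h$ and then $\mu$ so that this is at most half of the lower bound in (16). Then
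$$G(\rho^{\otimes n},\lambda)\ge\mu^{-1}|\langle y'|a^{\otimes n}\rangle|^2\gtrsim U.\qquad∎$$

### D. Proof of the optimality part

Let $y$ and $\sigma'=\sigma_0^{\otimes n}\otimes\sigma'_1\otimes\cdots\otimes\sigma_k'$ be feasible in the $n$-copy version of (8). Replacing $\sigma_j'$ by $\frac12(\sigma_j'+\pi)$ and $y$ by $2^{-k/2}y$, we may assume $\sigma'>0$.

Put $Q'=(\lambda\sigma')^{-1}\otimes\zeta_C$. By (8) and (9), $\langle y|P|y\rangle\le1$ and $\langle y|Q'|y\rangle\le1$. Since $P$ and $Q'$ commute, the arithmetic–geometric mean inequality gives
$$\|P^{(1-\theta)/2}Q'^{\,\theta/2}y\|\le1\qquad(0\le\theta\le1).\tag{19}$$

Fix $\theta\in(s,s_k)$ and a smooth function $\varphi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define
$$u^-=U^{-1/2}P^{-1/2}\varphi(\Lambda)a^{\otimes n},\qquad u^+=U^{-1/2}P^{-\frac{1-\theta}2}Q^{-\frac\theta2}\big(1-\varphi(\Lambda)\big)a^{\otimes n}.$$
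By (12) and $0<s<\theta$, both vectors are localized. The Cauchy–Schwarz inequality and (19) yield
$$|\langle y|a^{\otimes n}\rangle|\le\sqrt U\,\Big(\|u^-\|+\Big\|\Big(\bigotimes_{j=1}^k\sigma_j'^{\,\theta/2}\zeta_{B_j}^{-\theta/2}\Big)u^+\Big\|\Big).$$
Since $k\theta<1$, Lemmas 10 and 13 bound both norms uniformly in $\sigma'$. Thus $G(\rho^{\otimes n},\lambda)\lesssim U$, which completes the proof of Theorem 8(i). ∎

### E. The case of an unattained supremum

We now prove Theorem 8(ii). Put $j(s)=-\psi(s)-sr$ and $\lambda=e^{nr}$.

*Achievability.* Taking a fixed $\sigma>0$ in (1) and using (2) gives
$$e^{\psi(s)}\ge c^s\big(\operatorname{Tr}\rho_S^{2/(2-s)}\big)^{2-s}$$
for some $c>0$. Hence $E_{\rm sc}$ is finite and $\limsup_{s\to0}j(s)\le0$.

Let $s^{(l)}$ maximize $j$ on $[1/l,1-1/l]$. The supremum is positive and not attained, so $s^{(l)}\to1$, $j(s^{(l)})\to E_{\rm sc}$, and eventually $j'(s^{(l)})\ge0$. Pass to a subsequence along which the tilted states converge to a vector $\xi$. Let $\sigma=\sigma_0$ if $k=0$, and $\sigma=\sigma_0\otimes\xi_{B_1}$ if $k=1$.

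Rewrite (3) as $\xi_S^{(1-s)/2}\xi_C^{s/2}\xi=e^{-\psi(s)/2}\sigma^{s/2}a$. Since $x^{1-s/2}\to x^{1/2}$ uniformly on $[0,1]$, its limit is
$$\xi_C^{1/2}\xi=e^{(E_{\rm sc}+r)/2}\sigma^{1/2}a.\tag{20}$$
Define $K=L-r$ from the limiting vector, with logarithms and inverses taken on supports. Its mean $\bar K$ equals $\lim_l j'(s^{(l)})\ge0$, by continuity of the entropy. Denote its variance by $\Delta$.

For a Schwartz function $g$, write $\|g\|_{\mathcal A}=\int|\hat g|$. This norm is submultiplicative and invariant under affine changes of variable. Every vector $e^{ivK_n}\xi^{\otimes n}$ has marginal $\xi_Y^{\otimes n}$ on $Y\in\mathcal Y$. So the Cauchy–Schwarz inequality gives
$$\big(g(K_n)\xi^{\otimes n}\big)_Y\le\|g\|_{\mathcal A}^2\,\xi_Y^{\otimes n}.\tag{21}$$

Fix a smooth $f\ge0$ supported in $[0,2]$ with $f(1)=1$, and let
$$g_n(x)=f\Big(\frac{x-n\bar K+1}{\sqrt{n\Delta+1}}\Big).$$
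This function is supported in $[-1,\infty)$, where $e^{-x/2}$ agrees with a fixed Schwartz function. Hence both $g_n$ and $e^{-x/2}g_n$ have bounded $\mathcal A$-norm. Put $u=g_n(K_n)\xi^{\otimes n}$ and
$$y=(\lambda\sigma^{\otimes n})^{1/2}(\xi_C^{\otimes n})^{-1/2}u=(\xi_S^{\otimes n})^{-1/2}e^{-K_n/2}u .$$
By (21), the first expression gives $y_{SB}\lesssim\lambda\,\mathbb 1\otimes\sigma^{\otimes n}$, and the second gives $y_S\lesssim\mathbb 1$. So a constant multiple of $y$ is feasible in (8). By (20),
$$\langle y|a^{\otimes n}\rangle=e^{-nE_{\rm sc}/2}\,\mathbb E\,g_n(K_n).$$
The expectation equals $1$ if $\Delta=0$. If $\Delta>0$, it has a positive limit by the central limit theorem. Thus $G(\rho^{\otimes n},\lambda)\gtrsim e^{-nE_{\rm sc}}$.

*Optimality.* Fix any $s\in(0,1)$, with its tilted state $\xi$. As in Section V D, assume $\sigma'>0$ at the cost of a factor of at most $2$. Eq. (19) remains valid with $\xi_S^{\otimes n}$ and $\xi_C^{\otimes n}$ in place of $\zeta_S$ and $\zeta_C$. Taking $\theta=s$ and using (3), we obtain
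$$|\langle y|a^{\otimes n}\rangle|^2\le e^{-nj(s)}\operatorname{Tr}\sigma_1'^{\,s}(\xi_{B_1}^{\otimes n})^{1-s}\le e^{-nj(s)},$$
where the trace is absent if $k=0$. Optimizing over $s$ completes the proof. ∎

## VI. Conclusion and Discussion

Under the hypotheses of Theorems 4–6, the optimal fidelities are now known up to constant factors. The power $\gamma$ detects exact commutation relations of the tilted state, which the formulas for the exponents do not single out.

The uniformity in $t$ also gives logarithmic corrections to the rates. For example, suppose that the supremum in Theorem 4 is attained. Then the smooth max-relative entropy of $\rho^{\otimes n}$ relative to $\sigma^{\otimes n}$, at smoothing parameter $1-e^{-nE_{\rm sc}}$, equals $nr+\frac\gamma s\log n+O(1)$.

Three questions remain open. We have not identified the constants. Our decoupling protocol uses a catalyst, so for standard decoupling we obtain only the upper bounds on the fidelity. Finally, for decoupling with an optimized reference state, Theorem 7 holds at all rates, but our evaluation of $G$ needs $\alpha>\frac23$.

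## Appendix: Auxiliary Lemmas

**Lemma 11.** *Let $\xi$ be a vector of $YY'$, and let $H$ be Hermitian on $Y'$. There is a Hermitian $M$ on $Y$ with $H\xi=M\xi$ if and only if $H$ commutes with $\xi_{Y'}$. Any such $M$ commutes with $\xi_Y$.*

**Proof.** If $H\xi=M\xi$, then $H\xi_{Y'}=\operatorname{Tr}_Y[M|\xi\rangle\langle\xi|]$ is Hermitian. So $H$ commutes with $\xi_{Y'}$, and by symmetry $M$ commutes with $\xi_Y$. Conversely, choose a Schmidt decomposition whose vectors on $Y'$ are eigenvectors of $H$. Let $M$ have the same eigenvalues on the corresponding vectors of $Y$. ∎

The operator in the next lemma is the filter of Datta and Renner [17].

**Lemma 12.** *Let $u$ be a vector, $\zeta>0$ a state on a subsystem $Y$, and $\mu>0$. There is a contraction $\Gamma$ on $Y$ such that*
$$\zeta^{1/2}\Gamma^\dagger=\Gamma\zeta^{1/2},\qquad\Gamma u_Y\Gamma^\dagger\le\mu\zeta,\qquad\|(\mathbb 1-\Gamma)u\|^2\le\frac{N_{1/2}(u_Y|\zeta)^2}{4\mu}.$$

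**Proof.** Let $T$ be the positive part of $u_Y-\mu\zeta$, and put $\Gamma=(\mu\zeta)^{1/2}(\mu\zeta+T)^{-1/2}$. This is a contraction, and the first relation is immediate. The second follows from $u_Y\le\mu\zeta+T$. The same inequality and operator monotonicity of the square root give
$$\|(\mathbb 1-\Gamma)u\|^2\le\|(\mu\zeta+T)^{1/2}-(\mu\zeta)^{1/2}\|_2^2\le\operatorname{Tr}T.$$
Let $\Pi$ project onto the support of $T$, and put $x=\operatorname{Tr}\Pi\zeta$ and $q=N_{1/2}(u_Y|\zeta)$. Then
$$\operatorname{Tr}\Pi u_Y\le q\,\|\zeta^{1/4}\Pi\zeta^{1/4}\|_2\le q\sqrt x.$$
Hence $\operatorname{Tr}T\le q\sqrt x-\mu x\le q^2/(4\mu)$. ∎

**Lemma 13.** *Let $k\in\{1,2\}$ and $0<k\theta<1$. For positive definite states $\sigma_j,\zeta_j$ on $B_j$ and any vector $u$,*
$$\Big\|\Big(\bigotimes_{j=1}^k\sigma_j^{\theta/2}\zeta_j^{-\theta/2}\Big)u\Big\|^2\le\prod_{j=1}^kN_{k\theta}(u_{B_j}|\zeta_j)^{1/k}.$$

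**Proof.** For $k=1$ this is Hölder's inequality. For $k=2$, consider the vector-valued analytic function
$$H(\beta)=\big(\sigma_1^{\theta\beta}\zeta_1^{-\theta\beta}\otimes\sigma_2^{\theta(1-\beta)}\zeta_2^{-\theta(1-\beta)}\big)u.$$
On $\operatorname{Re}\beta=1$ the second tensor factor is unitary. For a unitary conjugate $\tilde\sigma$ of $\sigma_1$, we therefore have
$$\|H(\beta)\|^2=\operatorname{Tr}\tilde\sigma^{2\theta}\zeta_1^{-\theta}u_{B_1}\zeta_1^{-\theta}\le N_{2\theta}(u_{B_1}|\zeta_1).$$
The line $\operatorname{Re}\beta=0$ is symmetric. The three-lines theorem at $\beta=\frac12$ gives the claim. ∎
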